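# Age of Information in Multi-User Networks with a Limited Number of HARQ Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that sends status updates to many users with hybrid ARQ (HARQ) may suspend a failed packet, serve other users, and resume the packet later. Every unfinished packet occupies a buffer. The minimum weighted average *age of information* (AoI) is studied when $K$ buffers are available and the transmission rate is at most $\lambda$. For every network and every $K$, this minimum is determined up to absolute constants by a recursion of depth $K$. A nested policy that needs no feedback attains it up to these constants. The worst-case ratio between the optimal AoI with $K$ buffers and with unlimited buffers is then shown to be
$$\Theta\big(\max\{1,\ \lambda R^{1/(2^{K+1}-2)}\}\big),$$
where $R$ bounds either the HARQ memory or the spread of the users' decoding times. Hence about $\log_2\log_2R$ shared buffers are necessary and sufficient for a bounded loss at $\lambda=1$, however many users there are. If each user is tied to one buffer, $\Omega(\log R/\log\log R)$ buffers are needed.

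**Index Terms:** Age of information, hybrid automatic repeat request (HARQ), buffer sharing, preemption, approximation guarantees.

## I. Introduction

We study the status update system of Ceran, Gündüz and György [1]. A source serves $M$ users over error-prone channels, one user per slot, subject to a limit on its average number of transmissions. The state in [1] contains, for each user, the age and the retransmission count of an unfinished packet. The source may therefore keep $M$ packets unfinished at once and interleave their retransmissions. The fixed redundancy (FR) index policy of the same paper never does so, since it completes each block before starting another. Yet, with a common block length, it performs close to the lower bound in simulations.

This contrast raises a question: *how many unfinished packets does the source need, and what does it lose with fewer?* Each such packet requires a stored copy at the source and stored soft information at a receiver.

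Earlier work treats the two extremes. For single-slot updates, Kadota et al. [2] give a square-root lower bound and a randomized policy within a factor of two. For updates of mixed sizes, Zhao, Tripathi and Kadota [3] obtain a factor of three when switching between unfinished updates is unrestricted. They also optimize randomized policies without switching, and show by examples that switching helps.

At the other extreme only one packet is unfinished. Jiang [4] shows that persistent round robin is nearly optimal for many equally weighted users under two specific HARQ error profiles. Saurav and Vaze [5] bound the competitive ratio of a randomized non-preemptive policy, and also compare it with preemptive policies when transmission times are exponential. An index heuristic without switching is proposed in [6]. In the related data broadcast problem, messages of unequal lengths are treated without preemption by Kenyon and Schabanel [7], and with preemption by Schabanel [8].

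We borrow randomized selection at square-root rates from these works. The idea that a well-chosen fixed block length can replace feedback appears, for one link, in [9]. At the two extremes, and in their own models, the earlier guarantees have smaller constants than ours. We know of no earlier guarantee for an intermediate number of buffers, and no earlier tight bound on the AoI loss as a function of that number. Our contributions are as follows:

- A lower bound $\Phi_K/13$ is derived for all causal policies with $K$ buffers, where $\Phi_K$ is computed from scalar equations (Theorem 1).
- A policy without feedback is shown to achieve $7\Phi_K$ (Theorem 2).
- The worst-case loss from having $K$ buffers is determined up to constants that do not depend on $K$, $M$, $R$ or $\lambda$ (Theorem 3).
- Sharing the buffers is shown to reduce their required number almost exponentially (Corollary 1 and Proposition 1).

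## II. System Model and Problem Formulation

In each slot $t=1,2,\ldots$, the source stays idle, generates and transmits a new packet to one user, or retransmits a failed packet. It then receives an error-free ACK or NACK.

A packet of user $j$ that has failed $r$ times fails again with probability $g_j(r)$. As in [1], $g_j$ is non-increasing, and is constant for $r\ge r_{max}$. We allow $r_{max}=\infty$ and the values $0$ and $1$, provided that $g_j\not\equiv1$. Equivalently, each packet is decoded at its $S$th transmission, where $S$ is unknown to the source, independent across packets, and distributed as
$$F_j(n)\triangleq\Pr(S\le n)=1-\prod_{r<n}g_j(r).$$

Let $U_j(t)$ be the generation slot of the freshest packet decoded by user $j$ before slot $t$, with $U_j(t)=0$ if there is none. The AoI of user $j$ is $\delta_{j,t}\triangleq t-U_j(t)$. As in the closed-form results of [1], the age is not truncated. For weights $w_j>0$, let $W\triangleq\sum_jw_j$ and $\Delta_t\triangleq\sum_jw_j\delta_{j,t}$. The average AoI and the transmission rate of a policy $\pi$ are
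$$J^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}\Delta_t,\qquad C^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}\mathbb 1[\text{slot $t$ is not idle}].$$

A packet is *open* from the slot of its first transmission through the slot in which it is decoded, unless it is discarded earlier. The source may discard packets between any two slots, and only open packets can be retransmitted. A new packet for a user discards that user's open packet. Let $\Pi_K$ be the set of causal policies, possibly randomized and history dependent, with at most $K$ open packets in every slot.

**Problem 1.** Find $J_K^*\triangleq\inf\{J^\pi:\pi\in\Pi_K,\ C^\pi\le\lambda\}$, where $K\ge1$ and $\lambda\in(0,1]$.

For $K\ge M$ the buffer constraint is void and we recover the problem of [1]. Its value is denoted by $J^*_\infty$.

The *decoding time* of user $j$ is
$$\sigma_j\triangleq\min_{n\ge1}\frac{n}{F_j(n)},$$
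the number of slots per delivery under the best fixed block length. Let $\nu_j$ be a minimizer, so that $\nu_j\le\sigma_j$, and put $\Lambda\triangleq\big(\sum_j\sqrt{w_j\sigma_j}\big)^2$. Under standard ARQ, $\Lambda/(2\lambda)$ is the leading term of the lower bound in [1, Theorem 3].

## III. Transmission Prices and a Lower Bound on the Average AoI

The Lagrangian relaxation of [1] attaches one price to every transmission. With few buffers, a packet must also pay for the buffer it withholds from other users. We introduce a price $V_k(a)$ per transmission for a packet that is sent $a$ times while $k$ buffers are left for the others.

With no buffer left all ages grow, and we set $V_0(a)\triangleq Wa$. For $k\ge1$ and $v>0$, define
$$\Gamma_{j,k}(v)\triangleq\min_{n\ge1}\frac{n\,\big(v+V_{k-1}(n)\big)}{F_j(n)},\qquad H_{j,k}(v)\triangleq\sqrt{\Gamma_{j,k}(v)/w_j}.\tag{1}$$
Here $\Gamma_{j,k}(v)$ is the price of one delivery when a slot costs $v$, and $H_{j,k}(v)$ is the age worth maintaining at that price. Let $V_k(0)\triangleq0$. For real $a>0$, let $V_k(a)$ be the positive solution $v$ of
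$$v=\sum_jw_j\min\{a,\ H_{j,k}(v)\}.\tag{2}$$
Finally, let $\Phi_K$ be the positive solution $v$ of
$$v=\sum_jw_jH_{j,K}(v/\lambda).\tag{3}$$

**Lemma 1.**

1. The minimum in (1) is attained at some $n\le\nu_j$.
2. Each of (2) and (3) has a unique positive solution. The right-hand side is larger than $v$ below the solution, and smaller than $v$ above it.
3. $V_k(a)$ is non-decreasing and $V_k(a)/a$ is non-increasing in $a$.
4. $V_k(a)\ge W$ for $a\ge1$, and $\Phi_K\ge\Lambda/\lambda\ge W$.

*Proof.* We use induction on $k$, the claims about $V_0$ being clear. For $n>\nu_j$, both $n/F_j(n)$ and $v+V_{k-1}(n)$ are at least their values at $\nu_j$, which gives part 1. Thus $H_{j,k}$ is continuous and non-decreasing, and
$$H_{j,k}(v)\ge\sqrt{\sigma_jv/w_j},\qquad H_{j,k}(xv)\le\sqrt x\,H_{j,k}(v)\quad(x\ge1).\tag{4}$$
Each right-hand side, divided by $v$, therefore decreases continuously and strictly from $\infty$ to $0$. This gives part 2.

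The right-hand side of (2) is non-decreasing in $a$. It grows by a factor of at most $x$ when $a$ and $v$ are both multiplied by $x\ge1$. This gives part 3. Finally, (4) yields $H_{j,k}(W)\ge1$ and $\Phi_K\ge\sqrt{\Lambda\Phi_K/\lambda}$, and $\sigma_j\ge1$ yields $\Lambda\ge W$. ∎

**Theorem 1.** Every $\pi\in\Pi_K$ with $C^\pi\le\lambda$ satisfies $J^\pi\ge\Phi_K/13$.

*Proof.* See Appendix A. ∎

The bound covers policies that use feedback, abandon packets, and resume them in any order. Its constant does not deteriorate with the depth of the recursion.

## IV. A Nested Algorithm to Minimize AoI

For $k\ge1$ and an integer $a\ge1$, put $v=V_k(a)$ and $H_i=H_{i,k}(v)$. Let $n_i(k,a)\le\nu_i$ attain the minimum defining $\Gamma_{i,k}(v)$, and set
$$x_i(k,a)\triangleq\frac{\mathbb 1[H_i<a]}{3H_i\,F_i(n_i(k,a))}.\tag{5}$$
Define $n_i(K,\infty)$ and $x_i(K,\infty)$ in the same way, with $k=K$, $a=\infty$ and $v=\Phi_K/\lambda$. Appendix B shows that $\sum_ix_i\le1/3$ in all cases.

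**Algorithm 1 (nested FR policy).** Each random choice below selects at most one user, independently of all other choices.

```text
MAIN: repeat the following round forever
    stay idle for one slot
    with probability x_i(K,∞), run BLOCK(i, n_i(K,∞), K−1)

BLOCK(j, a, k):        // a transmissions to user j, k spare buffers
    for rounds r = 1, ..., a
        transmit to j (a new packet if r = 1, the same packet otherwise)
        if k ≥ 1: with probability x_i(k,a), run BLOCK(i, n_i(k,a), k−1)
    release the packet
```

The policy ignores feedback. Transmissions of an already decoded packet are wasted, and we count them against $\lambda$. Computing the policy requires solving at most $1+(K-1)\max_j\nu_j$ scalar equations, each by bisection.

**Theorem 2.** Algorithm 1 belongs to $\Pi_K$, has transmission rate at most $\lambda$, and has average AoI at most $7\Phi_K$. Consequently, for every network, every $K$ and every $\lambda$,
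$$\Phi_K/13\ \le\ J_K^*\ \le\ 7\,\Phi_K.$$

*Proof.* See Appendix B. ∎

As an example, suppose that user $j$ needs exactly $n_j$ transmissions and that $K=1$. Then (3) reads $v=\sum_j\sqrt{w_jn_j(v/\lambda+Wn_j)}$, so that
$$J_1^*=\Theta\Big(\Lambda/\lambda+\sqrt W\sum_jn_j\sqrt{w_j}\Big).$$
The second term is the cost of long packets blocking short ones. It is at most $\Lambda$ when all $n_j$ are equal, which is consistent with the good performance of the FR policy in [1].

## V. AoI Loss with Few Buffers

### A. Shared Buffers

For $R\ge1$, let $G_K(R,\lambda)$ be the supremum of $J_K^*/J_\infty^*$ over all networks, with any number of users and any weights, that satisfy
$$\min\Big\{r_{max}+1,\ \frac{\max_j\sigma_j}{\min_j\sigma_j}\Big\}\le R.\tag{6}$$

**Theorem 3.** There are absolute constants $c_1,c_2>0$ such that, for all $K\ge1$, $R\ge1$ and $\lambda\in(0,1]$,
$$c_1\le\frac{G_K(R,\lambda)}{\max\big\{1,\ \lambda R^{1/(2^{K+1}-2)}\big\}}\le c_2 .$$
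The lower bound is attained by a network of $K+1$ users in which both quantities in (6) are at most $R$.

*Proof.* See Appendix C. ∎

At $\lambda=1$, the worst-case losses with one, two, three and four buffers are thus of order $R^{1/2}$, $R^{1/6}$, $R^{1/14}$ and $R^{1/30}$.

The exponent has the following informal explanation. A source that accepts a loss $c$ needs its first buffer only a fraction $1/c$ of the time. During that time it can afford a loss $c^2$, and at depth $d$ it can afford $c^{2^d}$. The packet at depth $d$ may therefore block users whose packets are up to $c^{2^d}$ times shorter. Together, $K$ buffers cover a range $c^{2+4+\cdots+2^K}$ of decoding times.

**Corollary 1.** Let $K_0\triangleq\log_2\big(2+\frac{\log R}{\log(2/\lambda)}\big)$. If $K\ge K_0-1$, then $G_K(R,\lambda)\le2c_2$. Conversely, if $G_K(R,\lambda)\le C$, then $K\ge K_0-O(1)$, where the last term depends only on $C$.

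*Proof.* The first condition is equivalent to $\lambda R^{1/(2^{K+1}-2)}\le2$. For the converse, let $C'=\max\{2,C/c_1\}$. Theorem 3 gives $2^{K+1}-2\ge\log R/\log(C'/\lambda)$, and $\log(C'/\lambda)\le(\log_2C')\log(2/\lambda)$. ∎

### B. Dedicated Buffers

A simpler design assigns each user permanently to one of the $K$ buffers, for instance by grouping users with similar decoding times.

**Proposition 1.** For all $K$, $R$ and $\lambda$, there is a network satisfying (6) in which every policy with such an assignment and $C^\pi\le\lambda$ has
$$\frac{J^\pi}{J_\infty^*}\ge\frac{\lambda\sqrt{\lfloor R^{1/K}\rfloor}}{182\,(K+1)^2}.$$
At $\lambda=1$, a bounded loss therefore requires $K=\Omega(\log R/\log\log R)$.

*Proof.* See Appendix D. ∎

## VI. Conclusion

The optimal AoI with $K$ HARQ buffers has been characterized up to absolute constants, for arbitrary weights, error profiles and transmission budgets. Each additional shared buffer more than halves the exponent of the worst-case loss. The number of buffers needed is therefore doubly logarithmic in $R$ and does not grow with the number of users.

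The constants are large and have not been optimized, so the results describe orders of growth. We have not determined whether $G_K(R,1)$ tends to one as $K-\log_2\log_2R\to\infty$.

## Appendix

### A. Proof of Theorem 1

We first show that feedback cannot make a delivery much cheaper than (1), even if the price of a slot falls while the packet is open.

**Lemma 2.** Let $S$ have distribution $F_j$, let $k\geq 1$, and let $v_1\ge\cdots\ge v_n>0$. Then
$$\sum_{r=1}^n\Pr(S=r)\,\Gamma_{j,k}(v_r)\le\sum_{r=1}^n\Pr(S\ge r)\,\big(2v_r+4V_{k-1}(r)\big).$$

*Proof.* Write $F$, $\Gamma$, $V$ for $F_j$, $\Gamma_{j,k}$, $V_{k-1}$. We may assume $F(n)>0$. Put
$$X=\min\{S,n\},\qquad\mu=\mathbb EX=\sum_{r\le n}\Pr(S\ge r),\qquad\Psi=\sum_{r\le n}\Pr(S\ge r)V(r).$$
By (1) and Lemma 1(3), for every $v>0$,
$$F(X)\,\Gamma(v)\le Xv+XV(X)\le Xv+2\sum_{r\le X}V(r).$$
If $S'$ is an independent copy of $S$, symmetry gives
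$$\mathbb EF(X)=\Pr(S'\le S,\ S'\le n)\ge\tfrac12\Pr(\min\{S,S'\}\le n)\ge\tfrac12F(n).$$
Hence $F(n)\Gamma(v)\le2\mu v+4\Psi$. Take $v=v_r$, multiply by $\Pr(S=r)/F(n)$, and sum over $r$. The left-hand side of the lemma is then at most
$$\frac{2\mu}{F(n)}\sum_{r\le n}\Pr(S=r)\,v_r+4\Psi.$$
Now $\Pr(S=r)=\Pr(S\ge r)(1-g_j(r-1))$. The last factor is non-decreasing in $r$, while $v_r$ is non-increasing. Chebyshev's sum inequality with weights $\Pr(S\ge r)/\mu$ gives
$$\sum_{r\le n}\Pr(S=r)\,v_r\le\frac{F(n)}\mu\sum_{r\le n}\Pr(S\ge r)\,v_r,$$
which completes the proof. ∎

Fix a policy and a horizon $T$. If the $d$th oldest packet open in slot $t$ was generated in slot $b$, let $a_d(t)\triangleq t-b+1$. If fewer than $d$ packets are open, let $a_d(t)\triangleq0$. Define
$$D\triangleq\mathbb E\sum_{t\le T}\Delta_t,\qquad A_d\triangleq\mathbb E\sum_{t\le T}V_{K-d}(a_d(t)),\quad1\le d\le K.$$
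We prove $A_d\le13D$ by downward induction on $d$, and then bound $\Phi_K$.

*Step 1: all buffers occupied.* Suppose $a_K(t)=a\ge1$. The same $K$ packets occupy all buffers in slots $t-a+1,\ldots,t$, so nothing is decoded in slots $t-a+1,\ldots,t-1$. Thus $\delta_{j,t}\ge a$ for every $j$, and $A_K\le D$.

*Step 2: charging small ages to deliveries.* Let $1\le d<K$ and $k=K-d$. Consider a packet $P$ generated in slot $b$ and open in slot $\tau$. If at least $d$ older packets are open in slot $\tau$, let $\alpha_P(\tau)\triangleq b-b'+1$, where $b'$ is the generation slot of the $d$th oldest. Otherwise let $\alpha_P(\tau)\triangleq0$. Older packets can only close, so $\alpha_P$ is non-increasing. Moreover,
$$\alpha_P(\tau)>0\quad\Longrightarrow\quad a_d(\tau)\ge\alpha_P(\tau)\ \text{ and }\ a_{d+1}(\tau)\ge\tau-b+1.\tag{7}$$

For a slot $t$, write $a=a_d(t)$ and $h_{j,t}=\min\{a,H_{j,k}(V_k(a))\}$, with $h_{j,t}=0$ if $a=0$. By (2),
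$$\tfrac16V_k(a)\le\Delta_t+\sum_jw_j\big(\tfrac16h_{j,t}-\delta_{j,t}\big)^+.\tag{8}$$
Suppose the $j$th term of the sum is positive. Then $\delta_{j,t}<a/6<t$, so user $j$ holds a packet $P$ generated in slot $t-\delta_{j,t}>t-a+1$ and decoded in some slot $e<t$. We charge the term to $P$.

The $d$ oldest packets open in slot $t$ are older than $P$ and were open in slot $e$. Therefore $\alpha_P(e)\ge a-\delta_{j,t}\ge5a/6$. By Lemma 1(3), $V_k(a)\le\frac65V_k(\alpha_P(e))$.

Different slots charged to $P$ have different positive integer ages, and $\sum_{\delta\ge1}(x-\delta)^+\le x^2/2$. Hence the total charge to $P$ is at most
$$\tfrac1{72}\,\Gamma_{j,k}\big(\tfrac65V_k(\alpha_P(e))\big),\tag{9}$$
and it is zero unless $P$ is decoded in a slot $e\le T$ with $\alpha_P(e)>0$.

*Step 3: the expected charge.* Attach an independent variable $S_{j,b}\sim F_j$ to the packet $P$ that may be generated for user $j$ in slot $b$. Condition on the policy's private randomness and on all of these variables except $S_{j,b}$. This determines whether $P$ is generated.

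If it is, run the policy as though $P$ were never decoded. Let $\tau_1<\cdots<\tau_n\le T$ be the slots in which $P$ is transmitted with $\alpha_P>0$. Since $\alpha_P$ is non-increasing, these are its first $n$ transmissions, and the numbers $v_r=\frac65V_k(\alpha_P(\tau_r))$ are non-increasing.

The true run agrees with this run until $P$ is decoded. Thus the transmission in slot $\tau_r$ takes place exactly when $S_{j,b}\ge r$, and it succeeds exactly when $S_{j,b}=r$. By (9) and Lemma 2, the conditional expected charge to $P$ is at most
$$\tfrac1{72}\sum_{r\le n}\Pr(S_{j,b}\ge r)\big(2v_r+4V_{k-1}(r)\big).$$
Whenever the transmission in slot $\tau_r$ takes place, (7) gives
$$2v_r+4V_{k-1}(r)\le\tfrac{12}5V_k(a_d(\tau_r))+4V_{k-1}(a_{d+1}(\tau_r)).$$
Each slot carries at most one transmission. Summing over all packets, and summing (8) over $t\le T$, we obtain
$$\tfrac16A_d\le D+\tfrac1{72}\big(\tfrac{12}5A_d+4A_{d+1}\big).$$
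All terms are finite, so $A_d\le\frac{15}2D+\frac5{12}A_{d+1}$. Since $\frac{15}2+\frac{65}{12}<13$, the induction is complete.

*Step 4: the resource constraint.* Let $h_j=H_{j,K}(\Phi_K/\lambda)$. By (3),
$$\tfrac16\Phi_K\le\Delta_t+\sum_jw_j\big(\tfrac16h_j-\delta_{j,t}\big)^+.$$
The terms that precede a user's first delivery sum to $O(1)$, uniformly in $T$. We charge each other term to the packet the user holds, so a decoded packet of user $j$ pays at most $\Gamma_{j,K}(\Phi_K/\lambda)/72$.

Repeat Step 3 for all transmissions up to slot $T$, with $v_r=\Phi_K/\lambda$, using $r\le a_1(\tau_r)$. If $C_T$ is the expected number of these transmissions, then
$$\tfrac16\Phi_KT\le D+\tfrac1{72}\big(2\Phi_KC_T/\lambda+4A_1\big)+O(1).$$
Divide by $T$, and use $A_1\le13D$ and $C^\pi\le\lambda$. In the limit, $\frac5{36}\Phi_K\le\frac{31}{18}J^\pi$. Hence $J^\pi\ge\frac5{62}\Phi_K\ge\Phi_K/13$. ∎

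### B. Proof of Theorem 2

*Feasibility.* Consider a call BLOCK$(j,a,k)$ with $k\ge1$, and use the notation of (5). Put
$$\rho=\sum_ix_in_i,\qquad\gamma=\frac1v\sum_ix_in_iV_{k-1}(n_i).$$
If $x_i>0$, then (1) and (5) give $x_in_i(v+V_{k-1}(n_i))=w_iH_i/3$. Summing and using (2),
$$\rho+\gamma\le\tfrac13.\tag{10}$$
For MAIN, define $\rho$ in the same way, and define $\gamma$ with $\Phi_K$ as the denominator. Then (3) gives $\rho/\lambda+\gamma=1/3$, so (10) holds again and $\rho\le\lambda/3$. In both cases $\sum_ix_i\le1/3$.

Blocks are nested to depth at most $K$, so at most $K$ packets are held. We must also check that no block discards the packet of an enclosing block. If BLOCK$(j,a,k)$ can call user $i$, then $w_iH_i\le v$ by (2), while $w_iH_i^2\ge\sigma_iv$ by (4). Therefore
$$\sigma_i\le H_i<a\le\nu_j\le\sigma_j.$$
Decoding times strictly decrease along nested calls, so the users involved are distinct.

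*Cost of a block.* For an interval of slots starting at $t_0+1$, call $\min\{\delta_{i,t},t-t_0\}$ the *local age* of user $i$. It depends only on packets generated in the interval. The *local cost* of the interval is the weighted sum of the local ages over its slots. We show by induction on $k$ that BLOCK$(j,a,k)$ satisfies
$$\mathbb E[\text{length}]\le\tfrac32a,\qquad\mathbb E[\text{local cost}]\le9aV_k(a).\tag{11}$$
For $k=0$, the length is $a$ and the local cost is at most $Wa^2=aV_0(a)$.

Let $k\ge1$. The lengths $L_1,L_2,\ldots$ of the rounds are i.i.d., with mean $\ell\le1+\frac32\rho\le\frac32$. This proves the first bound.

The local age in a round is one in its first slot. Afterwards it exceeds the local age in the called block by at most one. Hence the expected local cost of a round is at most $W\ell+9\gamma v$.

Call a round *good* for user $i$ if it directly calls a block for $i$ and the packet of that block is decoded. Rounds are good independently, with probability $q_i=x_iF_i(n_i)$, which equals $1/(3H_i)$ when $H_i<a$. Let
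$$Z_{i,m}=\sum_{l<m}L_l\,\mathbb 1[\text{none of rounds }l+1,\ldots,m-1\text{ is good for }i].$$
This is the time from the start of the last good round, or of the block if there is none, to the start of round $m$. During round $m$, the local age relative to the block exceeds the local age relative to the round by at most $Z_{i,m}$. By the independence of the rounds,
$$\mathbb EZ_{i,m}=\ell\sum_{l<m}(1-q_i)^{m-1-l}\le3\ell\min\{a,H_i\},$$
and $Z_{i,m}$ is independent of $L_m$. By (2), Lemma 1(4) and (10), the expected contribution of round $m$ to the local cost of the block is at most
$$W\ell+9\gamma v+3\ell^2v\le v\big(4+\tfrac{21}2\rho+\tfrac{27}4\rho^2+9\gamma\big)\le v\big(4+13(\rho+\gamma)\big)\le9v.$$
Summing over the $a$ rounds proves (11).

*Long-run averages.* Local ages measured from slot 1 are the true ages. The same calculation for MAIN, with (3) in place of (2), bounds the expected cost of each round by
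$$W\ell+9\gamma\Phi_K+3\ell^2\Phi_K\le\ell\,\Phi_K\big(4+\tfrac92\rho+9\gamma\big)\le7\ell\,\Phi_K,$$
where $\ell\in[1,1+\frac32\rho]$ is now the mean length of a round of MAIN.

These lengths are i.i.d. and bounded. For $\epsilon>0$, Hoeffding's inequality shows that the first $\lceil(1+\epsilon)T/\ell\rceil$ rounds cover $T$ slots, except with probability exponentially small in $T$. The cost of the first $T$ slots never exceeds $WT^2$. Thus $J^\pi\le7(1+\epsilon)\Phi_K$ for every $\epsilon>0$.

Finally, the first $T$ slots lie within the first $T$ rounds, and a round has at most $\frac32\rho\le\lambda/2$ transmissions in expectation. Hence $C^\pi\le\lambda$. ∎

### C. Proof of Theorem 3

Write $\kappa=1/(2^{K+1}-2)$.

**Lemma 3.** Choose block lengths $n_j$ with $s_j\triangleq n_j/F_j(n_j)<\infty$, and let $s=\min_js_j$. If $c\ge1/\lambda$ and $\max_jn_j\le s\,c^{1/\kappa}$, then $\Phi_K\le2c\big(\sum_j\sqrt{w_js_j}\big)^2$.

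*Proof.* Scaling all weights scales $V_k$ and $\Phi_K$ by the same factor. We may thus assume that the numbers $y_j=\sqrt{w_js_j}$ sum to one. Then
$$w_j\le y_j/s_j,\qquad w_jH_{j,k}(v)\le y_j\sqrt{v+V_{k-1}(n_j)}.$$
We claim that, for all $k\ge0$ and $z\ge1$,
$$a\le s\,z^{2^{k+1}-1}\quad\Longrightarrow\quad V_k(a)\le2z.\tag{12}$$
For $k=0$, we have $Wa\le a/s\le z$. For $k\ge1$, consider the $j$th term of (2) at $v=2z$.

- If $a\le zs_j$, the term is at most $w_ja\le zy_j$.
- Otherwise $n_j\le s_j<a/z\le s\,(z^2)^{2^k-1}$. By induction $V_{k-1}(n_j)\le2z^2$, so the term is at most $y_j\sqrt{2z+2z^2}\le2zy_j$.

The terms sum to at most $2z$, and Lemma 1(2) gives (12).

Now apply (12) with $k=K-1$ and $z=c^2$. It gives $V_{K-1}(n_j)\le2c^2$ for all $j$. At $v=2c$, the right-hand side of (3) is therefore at most $\sqrt{2c/\lambda+2c^2}\le2c$. ∎

*Upper bound.* Suppose first that $\max_j\sigma_j/\min_j\sigma_j\le R$. Lemma 3 with $n_j=\nu_j$ gives
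$$\Phi_K\le2\Lambda\max\{1/\lambda,R^\kappa\}.$$
Every network satisfies this hypothesis for some finite $R$. Letting $K\to\infty$ in Theorem 2, and using Lemma 1(4), we obtain for every network
$$\frac{\Lambda}{13\lambda}\le J_\infty^*\le\frac{14\Lambda}\lambda.\tag{13}$$

Suppose next that $m\triangleq r_{max}+1\le R$, and take $n_j=\min\{\nu_j,2m\}$. We show that $s_j\le3\sigma_j$. This is clear if $\nu_j\le2m$. Otherwise $\sigma_j>2m$. With $p=1-g_j(r_{max})$, we have $F_j(n)\le np$ for all $n$, so $\sigma_j\ge1/p$. Also,
$$F_j(2m)\ge1-(1-p)^m\ge\frac{mp}{1+mp},$$
so $s_j\le2/p+2m\le3\sigma_j$. Since $s\ge1$, Lemma 3 gives $\Phi_K\le6\Lambda\max\{1/\lambda,(2R)^\kappa\}$.

As $\kappa\le1/2$, in both cases $\Phi_K\le9\Lambda\max\{1/\lambda,R^\kappa\}$. Theorem 2 and (13) yield the upper bound with $c_2=7\cdot9\cdot13$.

*Lower bound.* Let $z=\lfloor R^\kappa\rfloor\ge R^\kappa/2$. Take users $d=0,\ldots,K$, where user $d$ needs exactly $n_d$ transmissions, with
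$$n_K=1,\qquad n_{d-1}=z^{2^d}n_d,\qquad w_d=4^{-d}/n_d.$$
Then $\sigma_d=n_d$, and both quantities in (6) equal $n_0=z^{1/\kappa}\le R$. Moreover $\Lambda<4$, so $J_\infty^*\le56/\lambda$ by (13).

Put $u_d=4^{-d-1}z^{2^d}$. We show by downward induction that
$$V_{K-d}(n_{d-1})\ge u_d,\qquad1\le d\le K.\tag{14}$$
Note that $w_dn_{d-1}=4u_d$, which settles $d=K$. If (14) holds for $d+1$, where $0\le d<K$, then for every $v>0$,
$$w_dH_{d,K-d}(v)\ge\sqrt{w_dn_d\,V_{K-d-1}(n_d)}\ge2^{-d}\sqrt{u_{d+1}}=u_d.\tag{15}$$
For $d\ge1$, the term of user $d$ in (2), at $a=n_{d-1}$, is therefore at least $u_d$. This proves (14).

For $d=0$, (15) and (3) give $\Phi_K\ge u_0=z/4$. By Theorem 1,
$$\frac{J_K^*}{J_\infty^*}\ge\frac{\lambda z}{52\cdot56}\ge\frac{\lambda R^\kappa}{5824}.$$
The ratio is also at least one, which completes the proof. ∎

The lower bound does not depend on error probabilities being exactly $0$ or $1$. Replace them by $\epsilon$ and $1-\epsilon$, which keeps $r_{max}+1\le R$. For $v\ge W$, a block length $n<n_d$ then costs at least $W/\epsilon$ in (1). Hence, for small $\epsilon$, (15) still holds for all $v\ge W$, and $\Lambda<4$. By Lemma 1(4), this is all the proof uses.

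### D. Proof of Proposition 1

Let $z=\lfloor R^{1/K}\rfloor$. Take users $d=0,\ldots,K$, where user $d$ needs exactly $n_d=z^d$ transmissions and has weight $w_d=1/n_d$. Then (6) holds and $\Lambda=(K+1)^2$, so $J_\infty^*\le14(K+1)^2/\lambda$ by (13).

Some two users $d<e$ are assigned to the same buffer. Regard the slots of all other users as idle, and their feedback as private randomness. This turns $\pi$ into a feasible one-buffer policy for the network consisting of $d$ and $e$. In that network, (3) gives
$$\Phi_1\ge\sqrt{w_en_e\,V_0(n_e)}\ge\sqrt{w_dn_e}\ge\sqrt z.$$
By Theorem 1, $J^\pi\ge\sqrt z/13$, which proves the inequality. At $\lambda=1$, a bounded ratio forces $R^{1/K}=O(K^4)$, and hence $K=\Omega(\log R/\log\log R)$. ∎
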